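# Hidden monotonicity as a necessary condition for efficient common random number simulation of Markov chains with isolated slow modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common random number (CRN) simulation is known to be accurate for monotone iterated random functions (IRFs). We prove a converse for Markov chains whose transition probabilities are Lipschitz in a weighted total variation norm and whose slowest eigenvalues are isolated, with finite multiplicity. Suppose that CRN, applied to any measurable IRF, overestimates the worst-case Wasserstein distance after $n$ steps by a factor $O(\exp(n/\log^2 n))$. Then the random functions preserve a nontrivial preorder. The preorder is fixed when the slowest eigenvalue is positive, and otherwise turns with its phase. For analytic kernels on compact sets, equality of the exponential rates already forces such an order. Under further compactness and nondegeneracy assumptions we obtain necessary and sufficient conditions, both for smooth IRFs and for general co-adapted couplings. For the unadjusted Langevin algorithm in the plane, with a strongly convex potential of bounded Hessian and a small step size, CRN has the true rate exactly when the target is log-supermodular in some orthonormal basis.

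## 1 Introduction

A practical way to bound the distance of a Markov chain (MC) from stationarity is to write it as an IRF, $X_n=f(\theta_n,X_{n-1})$, and run two copies with the same inputs $\theta_n$. The mean distance between the copies is an upper bound on the Wasserstein distance between their laws [3, 4]. The usefulness of this bound depends on how much it loses as $n$ grows.

Monotonicity is the classical source of guarantees. Glasserman and Yao [2] proved optimality of CRN, among coordinatewise couplings, for increasing functions of independent inputs. Sixta and Rosenthal [1] extended this to $n$ steps of a coordinatewise monotone IRF. They point out that a characterization of optimality is missing, and they propose rearranging the inputs when monotonicity fails. This raises two questions. Can CRN be accurate for any reason other than monotonicity? If it is inaccurate, can another use of the random numbers repair it?

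In this paper we show that, for chains satisfying the smoothing and spectral conditions of Assumption 2.1, even a very weak form of accuracy forces monotonicity. The order need not be visible in the given coordinates. We construct it from the slowest eigenfunctions of the chain.

The closest earlier work is by Burdzy and Kendall [5]. They proposed the heuristic that a co-adapted coupling attains the spectral gap when it has some form of monotonicity, and fails to when the two copies can exchange places. They supported it with theorems for finite reversible chains and for reflecting Brownian motion in planar domains. For finite chains our conclusions are close to theirs. Our results cover general state spaces, non-reversible chains and discontinuous random functions. The use of an increasing eigenfunction to obtain a sharp coupling bound is well established [10, 11], and we prove converses to it. Banerjee and Kendall [6] obtained a different rigidity theorem, for exactly maximal Markovian couplings of diffusions. Recent examples of the failure of synchronous or Markovian couplings appear in [7, 8].

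In Section 2 we introduce slow modes, and in Section 3 we define hidden monotonicity.

In Section 4 we state the main result, Theorem 4.1. It says that hidden monotonicity is necessary whenever the worst-case loss of CRN is bounded by a nondecreasing $\omega(n)$ with $\sum n^{-2}\log\omega(n)<\infty$. Theorem 4.3 shows that, without hidden monotonicity, the loss is exponential if the kernel is analytic or the IRF is detectable. Theorem 4.4 gives a full characterization for a class of smooth injective IRFs on compact spaces.

In Section 5 we turn the condition into an explicit test on the Hessian for the Langevin algorithm with a strongly convex potential. CRN can have the wrong rate for a logistic regression with three observations.

In Section 6 we treat all co-adapted couplings at once. We give a Gibbs sampler on $[0,1]^2$ whose marginal chain has the wrong rate under every such coupling, so no step-by-step rearrangement can help.

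The longer proofs are in Section 7. They use three known ideas: the equality case in the Perron–Frobenius comparison of a matrix with its modulus [13], iteration of the Kantorovich construction on pseudometrics [15], and the doubling argument for nearly additive sequences [14].

## 2 Background

### 2.1 Notation and definitions

**Markov chain notation.** The state space $S$ is Polish. The inputs $\theta_1,\theta_2,\dots$ are i.i.d. in a Polish space, and $f$ is jointly measurable. We write $P$ for the transition kernel, $P_x^n=P^n(x,\cdot)$, and $f_n$ for the composition of the first $n$ random functions. For a function $g$ we put $\Delta g(x,y)=g(y)-g(x)$. The letters $C,c$ denote positive constants that may change from line to line.

**CRN.** The CRN coupling from $(x,y)$ is $X_n=f_n(x)$, $Y_n=f_n(y)$.

**Distance function.** A distance function is a measurable symmetric function $k\ge0$ on $S\times S$ that vanishes on the diagonal.

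**Wasserstein distance.** $W_k(\mu,\nu)$ is the infimum of $E\,k(X,Y)$ over all couplings of $\mu$ and $\nu$.

**Weighted norms.** For measurable $V\geq1$, let $B_V$ be the Banach space of measurable functions with $\sup|g|/V<\infty$. For a signed measure $\sigma=\sigma^+-\sigma^-$ we put $\|\sigma\|_V=\int V\,d|\sigma|$.

**Orders.** A preorder is a reflexive transitive relation. A cone $K\subset\mathbb R^q$ is proper if it is closed and convex, has nonempty interior, and contains no line.

### 2.2 Slow modes

**Assumption 2.1.** There are a measurable $V\ge1$ and an integer $\ell\ge1$ such that

1. $PV\le CV$ and $k(x,y)\le C(V(x)+V(y))$;
2. $\|P^\ell_y-P^\ell_x\|_V\le Ck(x,y)$;
3. the spectral radius $\rho$ of $P$ on $B_V$ modulo constants is less than $1$ and greater than the essential spectral radius.

Suppose that $(S,k)$ is a compact metric space and condition 2 holds with $V=1$. Then $P^\ell$ is a compact operator, and condition 3 says only that $0<\rho<1$. If instead $k(x,y)=(V(x)+V(y))1_{x\ne y}$, condition 2 follows from condition 1, and our results concern exact meeting. Section 7.6 verifies the assumption for a chain on $\mathbb R^q$.

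**Definition 2.2 (Slow mode).** A slow mode is a nonconstant $\Phi:S\to\mathbb R^r$, with components in $B_V$, such that $P\Phi=\rho O\Phi$ for an orthogonal matrix $O$. A pair $(x,y)$ is *separated* if $\Phi(x)\ne\Phi(y)$.

For example, $\Phi$ may be a real eigenfunction with eigenvalue $\pm\rho$, a basis of such an eigenspace, or the real and imaginary parts of a complex eigenfunction.

**Proposition 2.3.** *Under Assumption 2.1 a slow mode exists. Every slow mode satisfies $|\Delta\Phi|\le Ck$ and*
$$c\rho^n|\Delta\Phi(x,y)|\le W_k(P_x^n,P_y^n)\le C(n+1)^C\rho^n\,(V(x)+V(y)).\tag{1}$$
*There are $\kappa\in(0,1)$ and a finite-dimensional space $\Sigma$ of signed measures, of total mass zero and finite $V$-norm, such that for $m\ge\ell$,*
$$\rho^{-m}(P_y^m-P_x^m)=\sigma_m^{x,y}+R_m^{x,y},\tag{2}$$
*where $\sigma_m^{x,y}\in\Sigma$, $\ \sigma_m^{x,y}(\Phi)=O^m\Delta\Phi(x,y)$, and $\|R_m^{x,y}\|_V\le C\kappa^mk(x,y)$.*

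The proof is in Section 7.1. The space $\Sigma$ is the left spectral subspace for the eigenvalues of modulus $\rho$.

By (1), $\rho$ is the true Wasserstein rate. For a coupling started from a separated pair, we measure the loss by
$$I_n(x,y)=\frac{E\,k(X_n,Y_n)}{W_k(P_x^n,P_y^n)}\ \ge 1 .$$

### 2.3 Applying CRN to monotone functions

The following standard observation is the statement whose converse we seek.

**Proposition 2.4.** *Let $S=\mathbb R^q$, let the laws $P_x^n$ have finite means, and let $K$ be a proper cone. Suppose that $y-x\in K$ implies $f(\theta,y)-f(\theta,x)\in K$. Then for all $x,y$ and any $z$ in the nonempty set $(x+K)\cap(y+K)$,*
$$E|X_n-Y_n|\le C\left[W_{|\cdot|}(P_x^n,P_z^n)+W_{|\cdot|}(P_y^n,P_z^n)\right].$$

*Proof.* Choose a linear function $g$ with $g(w)\ge|w|$ on $K$, and put $Z_n=f_n(z)$. Then $|X_n-Y_n|\le g(Z_n-X_n)+g(Z_n-Y_n)$. The expectation of each term depends only on the marginal laws, and is at most a constant times the corresponding Wasserstein distance. ∎

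## 3 Hidden monotonicity

**Definition 3.1 (Hidden monotonicity).** The IRF is *hidden monotone* for the slow mode $\Phi$ if there are a unit vector $v\in\mathbb R^r$ and Borel preorders $\preceq_0,\preceq_1,\dots$ on $S$ such that

1. if $x\preceq_n y$, then $\Delta\Phi(x,y)$ is a nonnegative multiple of $O^nv$;
2. if $x\preceq_ny$, then $f(\theta,x)\preceq_{n+1}f(\theta,y)$ almost surely;
3. $x\preceq_0y$ for some separated pair.

In the orders that we construct, $\preceq_n$ depends only on $O^nv$, and changing the sign of this vector reverses the order. So when $O=I$ there is a single preorder, and the random functions are increasing for it. When $O=-I$ they are decreasing. The next example shows why other rotations must be allowed.

**Example 3.2.** Let $X_n=\rho OX_{n-1}+\theta_n$ in $\mathbb R^2$, where $O$ is a rotation and $\theta_n$ is standard normal. CRN is optimal for the Euclidean distance, because $Y_n-X_n$ is deterministic. Here $\Phi(x)=x$, and $x\preceq_ny$ means $y-x\in[0,\infty)\,O^nv$.

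## 4 Conditions when CRN is an efficient coupling

Throughout this section Assumption 2.1 holds and $\Phi$ is any slow mode.

### 4.1 Measurable IRFs

Define the worst-case distances
$$\overline{C}_n=\sup_{x,y}\frac{E\,k(f_n(x),f_n(y))}{V(x)+V(y)},\qquad \overline W_n=\sup_{x,y}\frac{W_k(P_x^n,P_y^n)}{V(x)+V(y)} .$$

**Theorem 4.1.** *Suppose that $\overline C_n\le\omega(n)\overline W_n$ for all $n$, where $\omega\ge1$ is nondecreasing and*
$$\sum_{n\ge1}\frac{\log\omega(n)}{n^2}<\infty .\tag{3}$$
*Then the IRF is hidden monotone for $\Phi$. Moreover, there is $\sigma\in\Sigma$ with $\sigma(\Phi)=v$ such that $\sigma^-$ and $\sigma^+$ have a coupling concentrated on $\{x\preceq_0y\}$.*

The proof is in Section 7.3.

Condition (3) allows a loss of order $\exp(n/\log^2n)$. No continuity of $f$ is required. The last assertion shows that the order is large. For instance, let $V=1$ and let the chain be reversible with respect to $\pi$, with just one eigenvalue of modulus $\rho$, algebraically simple, and eigenfunction $\Phi$. Then $\sigma$ is a multiple of $\Phi\pi$. So $\pi$-almost every state with $\Phi<0$ is comparable to a state with $\Phi>0$.

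### 4.2 The exponential rate

We do not know whether (3) can be replaced by $\log\omega(n)=o(n)$ in general. It can under either of the following conditions, and then a single starting pair suffices.

**Definition 4.2.** The kernel is *analytic* if $S$ is a compact subset of $\mathbb R^q$, $V=1$, and $P^\ell(x,dy)=p(x,y)\nu(dy)$. Here $\nu$ is a finite measure, and $p$ is bounded and measurable on $\Omega\times S$ and holomorphic in $x$, for some neighbourhood $\Omega$ of $S$ in $\mathbb C^q$.

The IRF is *detectable* if there are $\beta\in(0,1)$ and $M\geq 0$ such that for all $x,y$,
$$E\,k(f_1(x),f_1(y))\le\beta\rho\,k(x,y)+C\,E|\Phi(f_M(y))-\Phi(f_M(x))| .$$

Every kernel on a finite set is analytic. Analyticity places no restriction on the IRF that represents the kernel. Detectability says that a discrepancy which CRN does not contract faster than $\rho$ eventually appears in $\Phi$.

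**Theorem 4.3.** *Suppose that the kernel is analytic or the IRF is detectable. If the IRF is not hidden monotone for $\Phi$, there is $c>0$ such that CRN satisfies*
$$\liminf_{n\to\infty}\tfrac1n\log I_n(x,y)\ge c\quad\text{for every separated pair.}$$
*Conversely, if the IRF is detectable and hidden monotone for $\Phi$, then $I_n(x,y)$ is bounded in $n$ for every separated pair with $x\preceq_0y$.*

The proof is in Section 7.4.

### 4.3 Smooth IRFs

Let $S$ be either a compact convex subset of $\mathbb R^q$ with nonempty interior, or a compact connected smooth $q$-dimensional submanifold of a Euclidean space, without boundary. Let $k$ be the Euclidean distance. Suppose that Assumption 2.1 holds with $V=1$ and $\ell=1$, and that the stationary distribution $\pi$ has support $S$. We impose three conditions on the IRF.

- **(R1)** Each $f(\theta,\cdot)$ is injective and $C^1$, its derivative is invertible everywhere, and $E\sup_x\|Df(\theta,x)\|<\infty$.
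- **(R2)** Under CRN, $|X_n-Y_n|\to0$ in probability from every pair.
- **(R3)** There is no measurable field of tangent subspaces $L(x)$, of constant dimension strictly between $0$ and $q$, with $Df(\theta,x)L(x)=L(f(\theta,x))$ almost surely for $\pi$-almost every $x$.

**Theorem 4.4.** *Under these conditions the following are equivalent.*

*(a) $\liminf_n n^{-1}\log I_n(x,y)=0$ for some separated pair.*

*(b) $E|X_n-Y_n|\le C\rho^n|x-y|$ for all $x,y,n$.*

*(c) There are nonzero closed convex cones $K_n(x)$ of tangent vectors, with closed graph in $x$, and $C^1$ functions $g_n$ with $|\nabla g_n|\le1$, such that for all $n$ and $x$,*
$$Df(\theta,x)K_n(x)\subset K_{n+1}(f(\theta,x))\ \text{ a.s.},\qquad Dg_n(x)w\ge c|w|\ \text{ for }w\in K_n(x).$$

*(d) For some metric bi-Lipschitz equivalent to $k$, and some separated pair, CRN is an optimal Wasserstein coupling at every iteration.*

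*If $O=I$, the cones and functions in (c) can be taken independent of $n$. If $S$ is a manifold without boundary, all four statements are false.*

The proof is in Section 7.5.

Thus the correct exponential rate from one pair implies exact optimality in a suitable metric. Preservation of a cone field is known in control theory as differential positivity [12].

## 5 Examples

### 5.1 The unadjusted Langevin algorithm

Let $U\in C^2(\mathbb R^q)$ satisfy $\alpha I\le\nabla^2U\le LI$ with $\alpha>0$, and let $0<h<1/L$. For standard normal $\theta_n$, the algorithm is
$$X_n=X_{n-1}-h\nabla U(X_{n-1})+\sqrt{2h}\,\theta_n .$$
We compare the two rates
$$\rho_{\rm CRN}=\sup_{x,y}\limsup_n\,(E|X_n-Y_n|)^{1/n},\qquad \rho_W=\sup_{x,y}\limsup_n W_{|\cdot|}(P_x^n,P_y^n)^{1/n}.$$
Call $U$ *indecomposable* if the matrices $\nabla^2U(z)$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^q$. This means that the target $e^{-U}$ is not a product over orthogonal subspaces.

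**Theorem 5.1.** *Let $U$ and $h$ be as above.*

1. *If $U$ is indecomposable, then $\rho_{\rm CRN}=\rho_W$ if and only if there is a proper cone $K$ with $(I-h\nabla^2U(z))K\subset K$ for all $z$.*
2. *If $q=2$, then $\rho_{\rm CRN}=\rho_W$ if and only if $\partial_1\partial_2U\le0$ everywhere in some orthonormal basis.*

The proof is in Section 7.6. In the plane, therefore, coordinatewise monotonicity in the state, as assumed in [1], is necessary up to an orthogonal change of coordinates.

### 5.2 Bayesian logistic regression

**Example 5.2.** Take nonzero covariates $z_1,\dots,z_J\in\mathbb R^2$, labels $s_i=\pm1$, and a standard normal prior, so that
$$U(x)=\tfrac12|x|^2+\sum_i\log\left(1+e^{-s_i\langle z_i,x\rangle}\right).$$
Then $\nabla^2U(x)=I+\sum_ic_i(x)z_iz_i^{T}$ with $c_i>0$. As $x\to\infty$ along the line orthogonal to $z_i$, the coefficients of covariates parallel to $z_i$ equal $1/4$ and the others tend to zero. Hence $\partial_1\partial_2U\le0$ everywhere exactly when $z_{i1}z_{i2}\le0$ for all $i$.

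By Theorem 5.1, CRN has the true rate if and only if the covariates, after changes of sign, fit inside a right angle. For three covariates at mutual angles of $120^\circ$, we have $\rho_{\rm CRN}>\rho_W$ for every $0<h<1/L$.

## 6 When no rearrangement helps

A coupling is *co-adapted* if, given the past of both copies, $X_{n+1}$ has law $P(X_n,\cdot)$ and $Y_{n+1}$ has law $P(Y_n,\cdot)$. This class contains CRN for every IRF representation of $P$. It also contains the coordinatewise couplings of [1], and all couplings obtained by equimeasurable rearrangement of the input at each step.

**Definition 6.1.** The kernel is *hidden stochastically monotone* for $\Phi$ if Definition 3.1 holds with condition 2 replaced by the following: if $x\preceq_ny$, then $P_x$ and $P_y$ have a coupling concentrated on $\{x'\preceq_{n+1}y'\}$.

**Theorem 6.2.** *Suppose that Assumption 2.1 holds and the kernel is not hidden stochastically monotone for a slow mode $\Phi$. There is $c>0$ such that every co-adapted coupling from every separated pair satisfies*
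$$\limsup_n n^{-1/2}\log I_n\ge c .$$
*If the kernel is analytic, then $\liminf_n n^{-1}\log I_n\ge c$.*

The proof is in Section 7.4.

For a converse, call $P$ *non-lumpable* if equality and $S\times S$ are the only closed equivalence relations $\sim$ such that, whenever $x\sim y$, the laws $P_x$ and $P_y$ can be coupled on $\{x'\sim y'\}$.

**Theorem 6.3.** *Let $(S,k)$ be a compact metric space, let Assumption 2.1 hold with $V=1$ and $\ell=1$, and let $\Phi$ be a slow mode. Suppose that $P$ is non-lumpable, and that $\max_i|\Delta Pg_i|\ge ck$ for finitely many continuous functions $g_i$. The following are equivalent.*

*(a) Some co-adapted coupling from some separated pair has $\liminf_n n^{-1}\log I_n=0$.*

*(b) The kernel is hidden stochastically monotone for $\Phi$.*

*(c) Some metric $k'$, bi-Lipschitz equivalent to $k$, satisfies $W_{k'}(P_x,P_y)\le\rho\,k'(x,y)$ for all $x,y$.*

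The proof is in Section 7.7. For a finite chain, the condition on the $g_i$ says that the rows of $P$ are distinct. Statement (c) says that the coarse Ricci curvature [9], in the best metric, equals the absolute spectral gap $1-\rho$.

**Example 6.4 (A Gibbs sampler).** Let $\pi(dx)=3x^2dx$ on $[0,1]$, and let $\Phi=(\varphi_1,\varphi_2)$ consist of its orthonormal polynomials of degrees one and two. For $0<\epsilon<1/\max|\Phi|^2$, consider the Gibbs sampler for the distribution
$$\left(1+\epsilon\langle\Phi(x),\Phi(y)\rangle\right)\pi(dx)\,\pi(dy).$$
Its first coordinate is a MC with kernel $P(x,dz)=(1+\epsilon^2\langle\Phi(x),\Phi(z)\rangle)\pi(dz)$. This kernel is analytic and satisfies Assumption 2.1 for the Euclidean distance. Here $\rho=\epsilon^2$, and $\Phi$ is a slow mode with $O=I$.

Suppose that it is hidden stochastically monotone, with direction $v$. Put $\varphi=\langle v,\Phi\rangle$ and $\psi=\langle v^\perp,\Phi\rangle$. For an ordered separated pair, $\psi$ has the same law under $P_x$ and $P_y$, and $P_y-P_x$ is a nonzero multiple of $\varphi\pi$. So the pushforward of $\varphi\pi$ under $\psi$ is zero.

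The polynomial $\psi$ is nonconstant and has degree at most two. If it is not symmetric about $1/2$, there is an interval whose points share their value of $\psi$ with no other point of $[0,1]$, and $\varphi$ vanishes on that interval. If it is symmetric, then
$$x^2\varphi(x)=-(1-x)^2\varphi(1-x).$$
In that case $x^2\varphi(x)$ has degree at most four, double zeros at $0$ and $1$, and a zero at $1/2$. Both cases give $\varphi=0$, a contradiction.

By Theorem 6.2, every co-adapted coupling of this chain from distinct points loses an exponential factor. This includes CRN applied to the quantile function, although that coupling is optimal at the first iteration.

## 7 Appendix

### 7.1 Proof of Proposition 2.3

We work on $B_V$ modulo constants. The spectrum of $P$ consists of finitely many eigenvalues of modulus $\rho$, of finite algebraic multiplicity, and a compact subset of $\{|\lambda|<\kappa\rho\}$ for some $\kappa<1$. Let $\Pi$ be the spectral projection for the former. It is real and has finite rank, and
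$$\|P^n(I-\Pi)\|\le C(\kappa\rho)^n,\qquad\|P^n\|\le C(n+1)^C\rho^n .\tag{4}$$

Since $\rho<1$, an eigenfunction modulo constants becomes an eigenfunction after a constant is added. Its real and imaginary parts form a slow mode. Every slow mode has $\Pi\Phi=\Phi$ and $|\Delta\Phi|=\rho^{-\ell}|\Delta P^\ell\Phi|\le Ck$. This gives the lower bound in (1). A maximal coupling gives $W_k(\mu,\nu)\le C\|\mu-\nu\|_V$, and the upper bound follows from (4).

The spectrum is covered by disjoint closed discs on each of which the function defining $\Pi$ is constant. By Runge's theorem, $\Pi$ is a norm limit of polynomials in $P$. Hence $g\mapsto\Delta\Pi g(x,y)$ is a $V$-norm limit of signed measures of mass zero, and is itself such a measure. Let $\Sigma$ be the span of these measures. It consists of all linear functionals of $\Pi g$, so it is finite-dimensional. Put
$$\sigma_m^{x,y}(g)=\rho^{-m}\Delta P^m\Pi g(x,y),\qquad R_m^{x,y}(g)=\rho^{-m}\Delta P^\ell\left[P^{m-\ell}(I-\Pi)g\right](x,y).\tag{5}$$
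Then (2) follows from (4) and condition 2 of Assumption 2.1. ∎

### 7.2 Construction of the order

We treat two settings together.

- In the *CRN setting*, $Te(x,y)=E\,e(f(\theta,x),f(\theta,y))$ and $(X_n,Y_n)$ is the CRN coupling.
- In the *kernel setting*, $Te(x,y)=W_e(P_x,P_y)$ and $(X_n,Y_n)$ is any co-adapted coupling.

"Monotone" refers to Definition 3.1 in the first setting and Definition 6.1 in the second. Define
$$e_0=|\Delta\Phi|,\qquad e_{n+1}=\rho^{-1}Te_n,\qquad M_n=\sup_{x,y}\frac{e_n(x,y)}{V(x)+V(y)}.$$
For a fixed starting pair, put
$$u_n=\rho^{-n}E\,e_0(X_n,Y_n),\qquad D_n=\rho^{-n}E\,k(X_n,Y_n).$$

**Lemma 7.1.** *In both settings the following hold.*

1. *The $e_n$ are pseudometrics with $e_n\le e_{n+1}$ and $M_n<\infty$. They are all continuous for one Polish topology on $S$ with the original Borel sets.*
2. *If $|\Delta g|\le e_n$, then $|\Delta Pg|\le\rho e_{n+1}$.*
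3. *$\rho^{-n}E\,e_j(X_n,Y_n)\le u_{n+j}$. In particular $u_n$ is nondecreasing.*

*Proof.* Jensen's inequality and $P\Phi=\rho O\Phi$ give $e_1\ge e_0$, and $T$ preserves inequalities. Finiteness of $M_n$ follows from $PV\le CV$.

Each $e_n$ is the pullback of the metric of a Polish space under a Borel map $F_n$. In the CRN setting, $F_n(x)$ is the random vector $\rho^{-n}\Phi(f_n(x))$, regarded as an element of $L^1$. In the kernel setting, $F_0=\Phi$, and $F_{n+1}(x)$ is the pushforward of $P_x$ under $F_n$, in the Wasserstein space with its metric divided by $\rho$. Here we use the fact that couplings of pushforwards lift to couplings of the original measures [1, Section 3]. Countably many such maps are continuous for a finer Polish topology with the same Borel sets [17, Theorem 13.11].

Part 2 follows by integrating $|\Delta g|\le e_n$ against a one-step coupling. Part 3 follows by iterating
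$$E[e_i(X_{n+1},Y_{n+1})\mid\text{past}]\ge\rho\,e_{i+1}(X_n,Y_n).\qquad∎$$

For a signed measure of mass zero and finite $V$-norm, define the seminorm
$$\|\sigma\|_n=\sup\{\sigma(g):|\Delta g|\le e_n\}.$$
Kantorovich duality [16, Theorem 5.10] states that $\|\nu-\mu\|_n$ is the minimum of $\int e_n\,d\gamma$ over couplings $\gamma$ of $\mu$ and $\nu$, whenever these have equal mass and integrate $V$. We have
$$|\sigma(\Phi)|\le\|\sigma\|_0\le\|\sigma\|_n\le M_n\|\sigma\|_V .\tag{6}$$

For $v$ a unit vector or zero, let
$$A_v=\{(x,y):e_n(x,y)=\langle v,\Delta\Phi(x,y)\rangle\text{ for all }n\}.$$

**Lemma 7.2.** *The sets $A_v$ have the following properties.*

1. *$A_v$ is a Borel preorder, and $\Delta\Phi$ is a nonnegative multiple of $v$ on it.*
2. *If $\|\nu-\mu\|_n\le\langle v,(\nu-\mu)(\Phi)\rangle$ for all $n$, then $\mu$ and $\nu$ have a coupling concentrated on $A_v$.*
3. *Let $(x,y)\in A_v$. In the CRN setting, $(f(\theta,x),f(\theta,y))\in A_{Ov}$ almost surely. In the kernel setting, $P_x$ and $P_y$ have a coupling concentrated on $A_{Ov}$.*

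*Proof.* We use $\langle v,\Delta\Phi\rangle\le e_0\le e_n$ throughout. Part 1 follows from the equality case of the Cauchy–Schwarz inequality, the triangle inequality for $e_n$, and the additivity of $\Delta\Phi$.

For part 2, take optimal couplings $\gamma_n$ for $e_n$. They have fixed marginals, so they have a weak limit point $\gamma$ in the topology of Lemma 7.1. Since $e_j\le e_n$ for $n\geq j$,
$$\int e_j\,d\gamma\le\langle v,(\nu-\mu)(\Phi)\rangle=\int\langle v,\Delta\Phi\rangle\,d\gamma\quad\text{for every }j.$$
So $\gamma$ is concentrated on $A_v$.

For part 3, note that for every $n$,
$$Te_n(x,y)=\rho\langle v,\Delta\Phi(x,y)\rangle=\langle Ov,(P_y-P_x)(\Phi)\rangle .$$
In the CRN setting, the nonnegative function $e_n-\langle Ov,\Delta\Phi\rangle$ therefore has mean zero at the next pair. In the kernel setting, apply part 2. ∎

The proofs rest on the nondecreasing sequence
$$a_n=\inf\{\|\sigma\|_n:\sigma\in\Sigma,\ |\sigma(\Phi)|=1\},\qquad 1\le a_n\le CM_n .$$
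The null spaces of $\|\cdot\|_n$ on $\Sigma$ decrease, so they are constant from some index $N_0$ on. Let $\Sigma'$ be a complement of this final null space. By (6), the infimum defining $a_n$ may be taken over $\Sigma'$. Since norms on $\Sigma'$ are equivalent,
$$\|\sigma\|_V\le C\|\sigma\|_j\qquad(\sigma\in\Sigma',\ j\ge N_0).\tag{7}$$

**Lemma 7.3.** *If $a_n=1$ for all $n$, then monotonicity holds with $\preceq_n$ given by $A_{O^nv}$, for some unit vector $v$. In that case there is $\sigma\in\Sigma$ with $\sigma(\Phi)=v$ such that $\sigma^-$ and $\sigma^+$ can be coupled on $A_v$. In all cases, for $m\ge\ell$,*
$$e_{n+m}(x,y)\ge a_ne_0(x,y)-\|R_m^{x,y}\|_n\ge a_ne_0(x,y)-CM_n\kappa^mk(x,y).\tag{8}$$

*Proof.* Suppose that $a_n=1$ for all $n$. For $n>N_0$, the sets
$$\{\sigma\in\Sigma':|\sigma(\Phi)|=1,\ \|\sigma\|_n\le1+1/n\}$$
are nonempty, compact and decreasing. Take $\sigma$ in their intersection and put $v=\sigma(\Phi)$. Then $\|\sigma\|_n=1=\langle v,\sigma(\Phi)\rangle$ for all $n$. By Lemma 7.2, $\sigma^-$ and $\sigma^+$ can be coupled on $A_v$. Since $\sigma(\Phi)\ne0$, the set $A_v$ contains a separated pair. The other two conditions of monotonicity are parts 1 and 3 of Lemma 7.2.

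For (8), Lemma 7.1 and (2) give
$$e_{n+m}(x,y)\ge\|\sigma_m^{x,y}\|_n-\|R_m^{x,y}\|_n .$$
The first term is at least $a_n|\sigma_m^{x,y}(\Phi)|=a_ne_0(x,y)$. The second is bounded using (6). ∎

### 7.3 Proof of Theorem 4.1

We work in the CRN setting, where $T$ is linear. By Lemma 7.3 it suffices to show that $a_n=1$ for all $n$. We do so by proving that $a_n$ is nearly supermultiplicative.

By the hypothesis and (1), there is a nondecreasing sequence $w_n=C(n+1)^C\omega(n)\geq 1$ with
$$\rho^{-n}T^nk(x,y)\le w_n(V(x)+V(y)),\qquad\sum_n n^{-2}\log w_n<\infty .$$
Since $e_0\le Ck$, we also have $M_n\le Cw_n$.

Let $n\ge N_0$ and $m\ge\ell$. Applying $\rho^{-n}T^n$ to (8) gives
$$a_ne_n(x,y)\le e_{2n+m}(x,y)+Cw_n^2\kappa^m(V(x)+V(y)).$$
Take $\sigma\in\Sigma'$ and integrate against a coupling of $\sigma^-$ and $\sigma^+$ that is optimal for $e_{2n+m}$. Using (7), we obtain
$$a_n\|\sigma\|_n\le\|\sigma\|_{2n+m}+C_0w_n^2\kappa^m\|\sigma\|_n ,$$
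with $C_0$ independent of $n,m,\sigma$. Since $a_n\ge1$, it follows that for $0<\delta<1$,
$$C_0w_n^2\kappa^m\le\delta\quad\Longrightarrow\quad a_{2n+m}\ge(1-\delta)a_n^2 .\tag{9}$$

Suppose that $a_N>1$ for some $N$. We may take $N>N_0$. Put $\delta=1-a_N^{-1/2}$ and $n_0=N$. Define $n_{s+1}=2n_s+m_s$, where $m_s$ is the least integer $m\geq\ell$ with $C_0w_{n_s}^2\kappa^m\le\delta$. By (9), the numbers $b_s=(1-\delta)a_{n_s}$ satisfy $b_{s+1}\ge b_s^2$ and $b_0>1$. Hence
$$\log a_{n_s}\ge c\,2^s .$$

On the other hand, $m_s\le C(1+\log w_{n_s})$ and
$$\frac{\log w_{n_s}}{n_s}\le4\sum_{n_s\le n<2n_s}\frac{\log w_n}{n^2}.$$
These ranges of summation are disjoint. So $\sum_s n_s^{-1}\log w_{n_s}<\infty$, and therefore $\sum_sm_s/n_s<\infty$. It follows that
$$n_s=2^sN\prod_{i<s}\left(1+\frac{m_i}{2n_i}\right)\le C2^s .$$
Thus $\log(Cw_{n_s})\ge\log a_{n_s}\ge cn_s$. This contradicts $n_s^{-1}\log w_{n_s}\to0$. ∎

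### 7.4 Proofs of Theorems 4.3 and 6.2

Use the CRN setting for Theorem 4.3 and the kernel setting for Theorem 6.2. Fix a separated starting pair, so that $u_0>0$. We have $u_n\le CD_n$. By (1), $I_n\le CD_n$ and $\log I_n=\log D_n+O(\log n)$, with constants depending on the pair.

Suppose that monotonicity fails. By Lemma 7.3, $a_N=1+\varepsilon$ for some $N$ and $\varepsilon>0$. Evaluate (8) at $(X_n,Y_n)$, take expectations, and use Lemma 7.1. This gives
$$u_{n+N+m}\ge(1+\varepsilon)u_n-C\kappa^mD_n\qquad(m\ge\ell).\tag{10}$$

**The general bound in Theorem 6.2.** Suppose that $D_n=O(e^{\delta\sqrt n})$ for some $\delta>0$. Given a large $t$, choose
$$m=\frac{\delta\sqrt t}{\log(1/\kappa)}+O(1)$$
so that $C\kappa^mD_n\le\varepsilon u_0/2$ for all $n\le t$. By (10),
$$u_t\ge(1+\varepsilon/2)^{\lfloor t/(N+m)\rfloor}u_0 .$$
Since $u_t\le CD_t$, letting $t\to\infty$ gives $\delta^2\ge\log(1+\varepsilon/2)\log(1/\kappa)$. This proves the first assertion of Theorem 6.2.

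**A criterion for exponential growth.** Suppose that there are $M$ and $C$, independent of the pair and the coupling, such that for all $m\ge\ell$ and all large $n$,
$$u_{n+N+m}\ge(1+\varepsilon)u_n-C\kappa^mu_{n+M}.\tag{11}$$
Fix $m\ge \max(M,\ell)$ with $C\kappa^m\le\varepsilon/2$. Since $u_n$ is nondecreasing,
$$(1+\varepsilon/2)u_{n+N+m}\ge(1+\varepsilon)u_n .$$
So $u_n$, and hence $I_n$, grows at an exponential rate that is bounded below independently of the pair and the coupling. It remains to verify (11).

**Detectable IRFs.** Detectability says that $Tk\le\beta\rho k+Ce_M$. Hence $D_{n+1}\le\beta D_n+Cu_{n+M}$, and so
$$D_n\le\beta^nD_0+\frac{C}{1-\beta}\,u_{n+M}.\tag{12}$$
Since $u_n\ge u_0>0$, (10) and (12) give (11).

Inequality (12) also holds when the IRF is hidden monotone. If $x\preceq_0y$, then $\Delta\Phi(X_n,Y_n)$ has a deterministic direction, so $u_n=u_0$ for all $n$. Then $D_n$ and $I_n$ are bounded. This proves the converse in Theorem 4.3.

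**Analytic kernels.** Let $\mathcal F$ be the space of functions that are Lipschitz for some $e_j$, and let $\overline{\mathcal F}$ be its uniform closure. Both spaces contain the constants and are invariant under $P$. For bounded measurable $g$, the function $G_g=\Delta P^\ell g$ is holomorphic on $\Omega\times\Omega$, and $g\mapsto G_g$ is continuous in the uniform norms.

We use two facts about germs of holomorphic functions at a point [18, Section 6.3]. Their ring is Noetherian, and every ideal is closed under uniform convergence on a neighbourhood of the point.

Fix $z\in S\times S$. The ideal generated at $z$ by $\{G_g:g\in\mathcal F\}$ is generated by finitely many $G_{g_i}$, and it contains $G_g$ for every $g\in\overline{\mathcal F}$. By Lemma 7.1, each $|G_{g_i}|$ is bounded on $S\times S$ by a multiple of some $e_j$. So for $g\in\overline{\mathcal F}$, the same is true of $|G_g|$ near $z$. By compactness, there is an integer $j$ with $|G_g|\le je_j$ on all of $S\times S$.

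The closed, convex, symmetric sets $\{g\in\overline{\mathcal F}:|G_g|\le je_j\}$ therefore cover $\overline{\mathcal F}$. By Baire's theorem, one of them contains a ball about zero. So for some $M$,
$$|G_g|\le C\|g\|_\infty\, e_M\qquad(g\in\overline{\mathcal F}).$$

Modulo constants, $\Pi$ is a limit of polynomials in $P$, so it preserves $\overline{\mathcal F}$. Apply the last bound to $P^{m-\ell}(I-\Pi)g$ with $|\Delta g|\le e_N$. By (4) and (5),
$$\|R_m^{x,y}\|_N\le C\kappa^me_M(x,y).$$
The first inequality in (8) and Lemma 7.1 now give (11). ∎

### 7.5 Proof of Theorem 4.4

We use the CRN setting.

**Extension to tangent vectors.** The slow mode is $C^1$. Indeed, if smooth functions $g_j$ converge uniformly to $\Phi$, then the $C^1$ functions $Pg_j$ converge to $\rho O\Phi$ in Lipschitz norm.

Let $\widehat S$ be the closure of
$$\left\{\left(x,y,\tfrac{y-x}{|y-x|}\right):x\ne y\right\}.$$
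It is compact, and its points over the diagonal are the unit tangent vectors. By (R1), each $f(\theta,\cdot)$ acts continuously on $\widehat S$. The functions $\Delta\Phi/k$ and $e_n/k$ extend continuously to $\widehat S$. At a unit tangent vector $w$ at $x$, their values are $D\Phi(x)w$ and
$$e_n(x;w)=\rho^{-n}E|D(\Phi\circ f_n)(x)w| .$$

Define $\widehat A_v\subset\widehat S$ by the equations defining $A_v$, divided by $k$. These sets are closed, jointly in the point and in $v$. The proof of Lemma 7.2 shows that a point of $\widehat A_v$ is mapped into $\widehat A_{Ov}$ almost surely. Put
$$H_v(x)=\{w:e_n(x;w)=\langle v,D\Phi(x)w\rangle\text{ for all }n\}.$$
Each $e_n(x;\cdot)$ is a seminorm that dominates the linear form on the right. So $H_v(x)$ is a closed convex cone, and $H_0(x)$ is a subspace. Using a countable dense subset of the cone, we get
$$Df(\theta,x)H_v(x)\subset H_{Ov}(f(\theta,x))\quad\text{a.s.}$$
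By (R2) and compactness, if $\widehat A_v$ is nonempty, then $H_{v'}(x_0)\ne\{0\}$ for some $x_0$ and some limit point $v'$ of $O^nv$.

**Use of (R3).** Let $L$ be a measurable field of subspaces, nonzero at some point, with $Df(\theta,x)L(x)\subset L(f(\theta,x))$ almost surely for every $x$. We claim that $\dim L=q$ $\pi$-almost everywhere.

The dimension is nondecreasing along the chain. Since $P_x^n\to\pi$ in total variation, $\dim L(x)\le\pi(\dim L)$ for every $x$. Thus $\dim L$ equals its maximum $\pi$-almost everywhere. This maximum is positive, and by (R3) it is $q$.

**Detectability.** If $\widehat A_0$ were nonempty, the claim would apply to $H_0$. It would give $D\Phi=0$ $\pi$-almost everywhere, so $\Phi$ would be constant. Hence $\widehat A_0$ is empty. The functions $e_n/k$ are continuous and increase with $n$, so by compactness there is $M$ with
$$ck\le e_M\le Ck .\tag{13}$$
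Since $Tk\le Ck$, the IRF is detectable.

**(a) implies (c) and (d).** By Theorem 4.3 the IRF is hidden monotone. An ordered separated pair has $e_n=e_0$ for all $n$, so it lies in some $A_v$ with $|v|=1$. From this pair,
$$E\,e_M(X_n,Y_n)=E\langle O^nv,\Delta\Phi(X_n,Y_n)\rangle\le W_{e_M}(P_x^n,P_y^n).$$
Together with (13), this is (d).

After changing $v$, we have $H_v(x_0)\ne\{0\}$ for some $x_0$. Then $H_{O^nv}$ is nonzero on the support of $P_{x_0}^n$. These supports eventually meet every nonempty open set. Also, every $O^jv$ is a limit point of $(O^nv)$, because $O$ is orthogonal. By closedness, $H_{O^jv}(x)\ne\{0\}$ for all $j$ and $x$.

By (13), statement (c) holds with $K_n=H_{O^nv}$ and with $g_n$ a fixed multiple of $\langle O^nv,\Phi\rangle$. These do not depend on $n$ when $O=I$.

**(c) implies (a), and (a) implies (b).** For $w\in K_j(x)$, statement (c) gives
$$c\,E|Df_n(x)w|\le D(P^ng_{j+n})(x)w\le C(n+1)^t\rho^n|w|\tag{14}$$
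for some $t\ge0$, by (4) and condition 2 of Assumption 2.1. For the functions $g_n$ constructed above, we may take $t=0$.

The span of $\bigcup_jK_j(x)$ is a nonzero invariant field, so it has dimension $q$ for $\pi$-almost every $x$. By (14), the sets
$$G_B=\{x:E\|Df_n(x)\|\le B(n+1)^t\rho^n\text{ for all }n\}$$
satisfy $\pi(G_B)\to1$ as $B\to\infty$.

Each $P_x$ is absolutely continuous with respect to $\pi$, because $\pi$ is stationary with full support and $x\mapsto P_x$ is continuous in total variation. The family $\{P_x\}$ is compact in total variation, so the absolute continuity is uniform. Choose $B$ such that for all $x$,
$$E\left[\|Df(\theta,x)\|\,1_{f(\theta,x)\notin G_B}\right]\le\rho/2 .$$
Conditioning on the first step shows that $s_n=\sup_xE\|Df_n(x)\|$ satisfies
$$s_{n+1}\le C(n+1)^t\rho^n+\tfrac\rho2s_n .$$
Hence $s_n\le C(n+1)^t\rho^n$. Integrating along a path from $x$ to $y$ of length at most $C|x-y|$ gives
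$$E|X_n-Y_n|\le C(n+1)^t\rho^n|x-y| .$$
By (1), this proves that (c) implies (a). With $t=0$ it proves that (a) implies (b).

Each of (b) and (d) makes $I_n$ bounded for some separated pair, and so implies (a). Finally, on a compact manifold without boundary $g_0$ has a critical point, which contradicts (c). ∎

### 7.6 Proof of Theorem 5.1

Write $F(x)=x-h\nabla U(x)$ and $J=DF$. Then $J$ is symmetric, with $aI\le J\le bI$ for $a=1-hL>0$ and $b=1-h\alpha<1$. Hence
$$a^n|x-y|\le|X_n-Y_n|\le b^n|x-y| .$$

If every $J(z)$ preserves a proper cone $K$, integration along segments shows that $y-x\in K$ implies $F(y)-F(x)\in K$. Proposition 2.4 then gives $\rho_{\rm CRN}=\rho_W$. For the converse, assume that the rates are equal and that $U$ is indecomposable.

**Assumption 2.1 holds.** Choose $p\ge1$ with $b^p<a/4$, and put
$$V(x)=1+|x|^p,\qquad k(x,y)=\min(1,|x-y|)\,(V(x)+V(y)).$$
Then $PV\le(a/3)V+C$, which gives condition 1. Condition 2 holds with $\ell=1$. For $|x-y|\geq1$ it follows from condition 1, and for $|x-y|<1$ it follows by differentiating the normal density.

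For a large closed ball $B$, the operator $1_BP$ is compact on $B_V$ by the Arzelà–Ascoli theorem, and $1_{B^c}P$ has norm at most $a/2$. So the essential spectral radius is at most $a/2$. On the other hand, $\rho\ge\rho_W=\rho_{\rm CRN}\ge a$. There is therefore a nonconstant eigenfunction $\varphi$, modulo constants, with an eigenvalue of modulus $\rho$.

All moments of $X_n$ and $Y_n$ are bounded in $n$. By Hölder's inequality, for each $\eta\in(0,1)$,
$$\rho^n|\Delta\varphi(x,y)|\le C\,E\,k(X_n,Y_n)\le C_{\eta,x,y}\,(E|X_n-Y_n|)^{1-\eta}.$$
It follows that $\rho=\rho_{\rm CRN}<1$, which completes condition 3. It also follows that $\log I_n=o(n)$ for every separated pair.

**The IRF is detectable.** Fix a slow mode $\Phi$. Since $\Phi=\rho^{-1}O^{-1}P\Phi$, it is $C^1$ with a polynomially bounded derivative. We may therefore define $\widehat A_v$ and $H_v(x)$ as in Section 7.5. Put
$$K_v=\bigcap_{z}H_v(z).$$

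The noise has full support and the sets $\widehat A_v$ are closed. So after one step from a point of $\widehat A_v$, every translate of the resulting pair or tangent vector lies in $\widehat A_{Ov}$. This has two consequences.

- $J(z)K_v\subset K_{Ov}$ for all $z$.
- If $\widehat A_v$ is nonempty, then $K_{v'}\ne\{0\}$ for some $v'$ with $|v'|=|v|$. For a pair of distinct points, take a limit point of $O^nv$ and of the direction of $Y_n-X_n$, which is nonzero and tends to zero.

The subspace $K_0$ is invariant under all Hessians, and it is not $\mathbb R^q$ because $\Phi$ is nonconstant. By indecomposability $K_0=\{0\}$, so $\widehat A_0$ is empty. By compactness, for each ball $B$ there is $M$ with $|x-y|\le Ce_M(x,y)$ on $B\times B$. For large $B$, the bound on $PV$ gives
$$Tk\le\tfrac a2k+C|x-y|\,1_{B\times B}\le\tfrac\rho2k+Ce_M .$$

**The cone.** By Theorem 4.3 the IRF is hidden monotone. So some $K_v$ with $|v|=1$ contains a vector $w\ne0$. Since $J(0)$ is positive definite, $J(0)^nw/|J(0)^nw|$ converges to a unit vector $w_*$. This vector lies in $K_{v'}$ for every limit point $v'$ of $O^nv$. In particular $w_*\in K_v\cap K_{Ov}$.

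Thus $D\Phi(z)w_*$ is a nonnegative multiple of both $v$ and $Ov$, for every $z$. It is nonzero for some $z$, because $w_*\notin K_0$. Hence $Ov=v$, and $K=K_v$ is preserved by every $J(z)$. We have $K\cap(-K)\subset K_0=\{0\}$. The span of $K$ is invariant, so it is $\mathbb R^q$. Therefore $K$ is proper, which proves part 1.

**The plane.** If $\partial_1\partial_2U\le0$, then $J$ has nonnegative entries and preserves the positive quadrant, so the rates agree. Conversely, suppose that they agree. If $U$ is decomposable, then $\partial_1\partial_2U=0$ in some orthonormal basis. Otherwise part 1 gives an invariant proper cone $K$. Its dual cone $K^*$ is also proper and invariant, because $J$ is symmetric.

Suppose that $J(z)$ is not a multiple of the identity. Iterating it on $K$ shows that $K$ contains a unit eigenvector $t(z)$ for the larger eigenvalue. In the same way $K^*$ contains $t(z)$ or $-t(z)$, and by duality it must be $t(z)$. So the vectors $t(z)$ have pairwise nonnegative inner products. They therefore lie in the positive quadrant of some orthonormal basis.

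In that basis $J_{12}(z)=(\lambda_1-\lambda_2)\,t_1(z)t_2(z)\ge0$, where $\lambda_1>\lambda_2$ are the eigenvalues of $J(z)$. At all remaining points $J_{12}=0$. Hence $\partial_1\partial_2U\le0$. ∎

### 7.7 Proof of Theorem 6.3

We use the kernel setting. Let $E_n=\sup e_n$. A maximal coupling gives
$$e_{n+1}\le CE_nk,\qquad E_n\le E_{n+1}\le E_n/\rho .\tag{15}$$
In particular, the $e_n$ are continuous for $k$.

By Lemma 7.2, $A_0$ is a closed equivalence relation that $P$ preserves. It is not $S\times S$, so it is equality. The functions that are Lipschitz for some $e_n$ thus form an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, we may replace the $g_i$ by uniformly close members of this algebra. By condition 2 of Assumption 2.1, the bound $\max_i|\Delta Pg_i|\ge ck$ survives with a smaller constant. Lemma 7.1 then gives, for some $M$,
$$k\le Ce_M .\tag{16}$$

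**(a) implies (b).** By (16), $D_n\le Cu_{n+M}$ for every co-adapted coupling. If (b) failed, (10) would imply (11), and the loss would be exponential.

**(b) implies (c).** Induction on $n$ shows that $e_n=e_0$ on all ordered pairs, for each of the orders $\preceq_j$. Suppose that $E_n\to\infty$. By (15) and the Arzelà–Ascoli theorem, there is a subsequence $n_j$ along which $e_{n_j+i}/E_{n_j}$ converges uniformly to a pseudometric $\tilde e_i$, for every $i\ge0$. These limits increase with $i$ and satisfy
$$T\tilde e_i=\rho\tilde e_{i+1},\qquad\sup\tilde e_0=1 .$$

Their common zero set is a closed equivalence relation. The kernel preserves it, by the weak limit argument of Lemma 7.2. It contains an ordered separated pair, and it is not $S\times S$. This contradicts non-lumpability.

So $E_n$ is bounded. By (15), $e_n$ increases uniformly to a limit $k'\le Ck$ with $Tk'=\rho k'$. By (16), $k'\ge ck$.

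**(c) implies (a).** Optimal couplings of $P_x$ and $P_y$ for $k'$ can be chosen measurably in $(x,y)$ [16, Corollary 5.22]. The resulting Markovian coupling satisfies $E\,k(X_n,Y_n)\le C\rho^n$. By (1), its loss is bounded from every separated pair. ∎
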